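\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}_T}
\DeclareMathOperator{\Inst}{Inst}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\hid}{hid}
\DeclareMathOperator{\poly}{poly}

\title{Learning Equilibria in Large Matching Markets\\ without Features or a Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
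A matching platform can try each user with only a few partners, so it can learn a stable outcome only if preferences have structure. Jagadeesan, Wei, Wang, Jordan, and Steinhardt (2021) asked what structure is necessary, and showed that observed types or observed linear features suffice. We study this question for matching with transfers when the platform observes nothing but bandit feedback. We first give an exact characterization: average instability can be driven to zero at a rate independent of market size if and only if the preference class contains no large ``hidden matchings.'' Our main result is that, in large markets, the optimal dependence on the horizon requires neither features nor a model. For $N$ agents whose utilities have eluder dimension at most $D$, a single algorithm that is given only $D$ and the horizon $T$ has regret $\poly(D,\log T)\,N\sqrt T$ once $N\ge\exp(O(D^2\log^3T))$. This covers all bounded low-rank utilities, with no incoherence or conditioning assumption, as well as unknown link functions and unknown analytic functions of latent features. We show that the rate $N\sqrt T$ is optimal and that, in this generality, the size requirement must be exponential.
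\end{abstract}

\section{Introduction}

Online marketplaces have many more users than any one user has interactions. A freelancer works for a few dozen of a platform's million clients, yet the platform must choose matches and payments so that the freelancer has no reason to defect with any of the others. It can do so only by generalizing from the pairs it has tried to the pairs it has not. The traits that make two users a good fit are rarely recorded, and the way these traits combine is rarely known. \emph{What must be true of preferences for a large market to learn an equilibrium from feedback alone, and how quickly can it do so?}

We work in the framework of Jagadeesan, Wei, Wang, Jordan, and Steinhardt \cite{JWWJS21}. In each of $T$ rounds, a platform selects a matching with monetary transfers among $N$ agents and observes their noisy utilities. Its loss is \emph{Subset Instability}, the largest amount that a coalition could gain by leaving. For unstructured preferences the optimal regret is $\widetilde\Theta(N^{3/2}\sqrt T)$, so the cost per agent grows with the market. The same paper obtains regret at most linear in $N$, up to logarithms, in two settings. In one, each agent's type is observed. In the other, utilities are linear in observed features of the partner. It also asks which structural assumptions efficient learning requires.

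We make three contributions. (i)~We characterize the preference classes that can be learned efficiently without side information. (ii)~We give a model-free algorithm whose regret per agent in large markets is $\sqrt T$, up to a polynomial in the eluder dimension and $\log T$. (iii)~We show that both this rate and the large-market requirement are unavoidable.

\paragraph{Characterizing efficient learning.}
One obstruction is easy to see. Suppose that each of $k$ customers has one special provider, and that each special pair generates at least $\gamma$ more surplus than any other pair among these agents, or than staying unmatched. We call this a \emph{$\gamma$-hidden matching} of size $k$. It turns out to be the only obstruction.

\begin{theorem}[Informal, see Theorem~\ref{thm:char}]
A preference class admits regret $N\cdot o(T)$, uniformly in $N$, if and only if for each $\gamma>0$ its $\gamma$-hidden matchings have bounded size.
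\end{theorem}

\paragraph{Learning at the optimal rate.}
Consider one new customer, and imagine that the platform knows the utility model and the traits of every provider. This is an ordinary bandit problem, for which the eluder dimension \cite{RV13} is the standard measure of when optimism gives $\sqrt T$ regret. Our main theorem shows that a large market attains this rate for all agents at once, although the model and the traits on both sides are unknown.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
If utilities have eluder dimension at most $D$ and $N\ge\exp(O(D^2\log^3T))$, an algorithm given only $D$ and $T$ has regret $\poly(D,\log T)\,N\sqrt T$.
\end{theorem}

The regret per agent has no dependence on $N$, not even a logarithmic one. Utility matrices of rank $d$ have $D=O(d\log(dT))$. In large markets, the guarantee of \cite{JWWJS21} for separable linear preferences therefore survives, up to $\poly(d,\log T)$ factors, when all features are hidden. Table~\ref{tab} summarizes these results.

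\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Preferences & Side information & Regret\\
\midrule
Unstructured \cite{JWWJS21} & none & $\widetilde\Theta(N^{3/2}\sqrt T)$\\
Separable linear \cite{JWWJS21} & all features & $\widetilde O(dN\sqrt T)$\\
\midrule
Bounded hidden matchings & none & $N\cdot o(T)$, and in no other case\\
Eluder dimension $D$, large market & none & $\poly(D,\log T)\,N\sqrt T$\\
Rank $d$, large market & none & $\poly(d,\log T)\,N\sqrt T$\\
\bottomrule
\end{tabular}
\caption{Regret when all $N$ agents attend each round. The last three rows are proved here.}
\label{tab}
\end{table}

\paragraph{The role of market size.}
A large market can afford to learn the model, while a small one may not.

\begin{theorem}[Informal, see Theorem~\ref{thm:lower}]
Regret $\Omega(N\sqrt{DT})$ is unavoidable in arbitrarily large markets. There are also markets with $\exp(\Omega(D/\log T))$ agents in which regret $\Omega(NT^{2/3}/D^{1/3})$ is unavoidable.
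\end{theorem}

\paragraph{Designing the algorithm.}
Three difficulties shape our approach. First, useful confidence bounds for all pairs do not exist, because even a rank-one matrix can hide a spike on any untried pair. Second, no provider can serve as a common yardstick for the customers, because each provider meets at most $T$ of them. Third, squared error is the wrong measure of progress. An error of size $w$ between a $\beta$ fraction of the customers and a $\beta$ fraction of the providers can cost $\beta w$ per agent, yet it contributes only $\beta^2w^2$ to the mean squared error.

Our algorithm applies optimism to \emph{classes} of agents that it has not yet told apart. A vanishing fraction of the market is used to test every pair of large classes for homogeneity. At accuracy $w$, a test tolerates a fraction $\beta\approx1/(w\sqrt T)$ of exceptional agents. We show that these exceptions can be taken to be the same for all partner classes. When an inhomogeneous pair of classes is matched in the optimistic equilibrium, we split one of the classes by permuting its members among their assigned partners. Such permutations preserve the equilibrium. Each agent needs only about $1/\beta$ partners for this step, rather than $1/\beta^2$, which is what yields the rate $\sqrt T$. A potential function then shows that an average agent is reclassified only $O(D\log T)$ times.

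Our results concern markets in which every agent attends every round. They are statistical: one step of the algorithm is an exhaustive search, and we have not optimized the polynomial in $D$.

\subsection{Related work}

Bandit learning of stable matchings goes back to \cite{DK05,LMJ20}, for markets without transfers. We take the objective, and the idea of setting transfers from the dual solution for optimistic utilities, from \cite{JWWJS21}. Johari, Kamble, and Kanoria \cite{JKK21} study a large market in which the types on one side are hidden and the payoff model is known. Tang, Chen, and Xu \cite{TCX26} use low-rank matrix completion to learn optimal matchings and stable matchings without transfers.

Hidden features have been studied more extensively in recommendation, where items have no capacity and there are no prices. Jain and Pal \cite{JP22} obtain per-user regret $\widetilde O(T^{2/3})$ for incoherent low-rank matrices and $\widetilde O(\sqrt T)$ for rank one. Further results assume clusters \cite{LLAJLS23} or distinguished items \cite{BP24}. Jedra et al.\ \cite{JRSP24} obtain a $\sqrt T$ rate for incoherent, well-conditioned matrices, at the price of an extra polynomial factor in the dimensions. We know of no earlier characterization of efficiently learnable matching markets, and of no earlier $N\sqrt T$ bound for Subset Instability under arbitrary hidden low-rank or eluder structure.

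Several of our tools have precedents. Sampling edges and bounding how many others violate the resulting cover is used in sublinear matching algorithms \cite{LMSV11,Ass24}. Testing small random submatrices comes from property testing \cite{GGR98,AFN07}, and fitting block models from graphon estimation \cite{GLZ15}. Refining a partition until a combinatorial dimension is exhausted is in the spirit of stable regularity \cite{MS14}. The new issue here is to carry out such a refinement from noisy feedback on matchings while staying near equilibrium.

\section{Preliminaries}

A \emph{market} consists of customers $\cI$, providers $\cJ$, and utilities $u_i(j),u_j(i)\in[-1,1]$ for $(i,j)\in\cI\times\cJ$. Let $\cA=\cI\cup\cJ$ and $N=|\cA|$. We arrange the utilities in two $\cI\times\cJ$ matrices, whose sum is the \emph{surplus}:
\[
A^1_{ij}=u_i(j),\qquad A^2_{ij}=u_j(i),\qquad S=A^1+A^2.
\]
We also call customers \emph{rows} and providers \emph{columns}.

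An \emph{outcome} $(X,\tau)$ is a matching $X$ with transfers $\tau\in\mathbb R^{\cA}$ that sum to zero on each matched pair and vanish on unmatched agents. The net utility $\nu_a$ of agent $a$ is $\tau_a$ plus its utility for its partner, and is zero if $a$ is unmatched. Let $W(\mathcal S)$ be the largest total surplus of a matching within $\mathcal S\subseteq\cA$. \emph{Subset Instability} \cite{JWWJS21} is
\[
\Inst(X,\tau)=\max_{\mathcal S\subseteq\cA}\Bigl(W(\mathcal S)-\sum_{a\in\mathcal S}\nu_a\Bigr).
\]
Taking $\mathcal S=\cA$ shows that it is at least the welfare lost by $X$. For upper bounds, call $q\in\mathbb R^{\cA}_{\ge0}$ a \emph{cover} if $q_i+q_j\ge S_{ij}$ for all $i,j$. Then $W(\mathcal S)\le\sum_{a\in\mathcal S}q_a$, so
\begin{equation}\label{eq:cover}
\Inst(X,\tau)\le\sum_{a\in\cA}(q_a-\nu_a)^+\qquad\text{for every cover }q.
\end{equation}

Given estimates $U^1,U^2$ of the two matrices, linear programming duality \cite{SS71} provides prices $p\ge0$ with $p_i+p_j\ge U^1_{ij}+U^2_{ij}$ for all pairs. For \emph{every} maximum weight matching $X$ of $U^1+U^2$, equality holds on $X$ and unmatched agents have price zero. To \emph{play $X$ at prices $p$} is to set $\tau_i=p_i-U^1_{ij}$ and $\tau_j=p_j-U^2_{ij}$ for $(i,j)\in X$. These transfers sum to zero.

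\section{Learning Problem and Feedback Model}

In each round $t\le T$, the platform chooses an outcome $(X^t,\tau^t)$. It observes each matched agent's utility for its partner, plus independent mean-zero $1$-subgaussian noise. It observes no contexts. Its regret is $\Reg=\sum_{t\le T}\Inst(X^t,\tau^t)$.

\subsection{Preference structure}

A \emph{preference class} $\cU$ is a collection of finite markets closed under deleting agents and under renaming the agents on each side. Closure under renaming expresses that names carry no information. We use two measures of complexity.

\begin{definition}
A \emph{$\gamma$-hidden matching} of size $k$ consists of customers $i_1,\dots,i_k$ and providers $j_1,\dots,j_k$ such that, for some $c\ge0$,
\[
S_{i_tj_t}\ge c+\gamma\ \text{ for all }t,\qquad S_{i_sj_t}\le c\ \text{ for all }s\ne t.
\]
Let $\hid_{\cU}(\gamma)$ be the supremum of these sizes over all markets in $\cU$.
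\end{definition}

\begin{definition}[\cite{RV13}]
A column $j$ of a matrix $A$ is \emph{$y$-independent} of columns $j_1,\dots,j_t$ if some rows $i,i'$ satisfy
\[
\sum_{s\le t}(A_{ij_s}-A_{i'j_s})^2\le y^2\qquad\text{and}\qquad|A_{ij}-A_{i'j}|>y.
\]
The \emph{eluder dimension} of $A$ at scale $y_0$ is the greatest length of a sequence of columns in which, for some common $y\ge y_0$, each column is $y$-independent of its predecessors. The eluder dimension of a market is the largest of those of $A^1$, $A^2$, and their transposes. We always use the scale $y_0=T^{-3}$.
\end{definition}

The eluder dimension is thus a property of the true utility matrices alone. The platform is not given a function class that contains them.

\section{Characterizing Efficient Learning}\label{sec:char}

The worst-case instability per agent and per round of a class is
\[
\bar r_T(\cU)=\sup_{|\cI|,|\cJ|}\ \inf_{\text{algorithms}}\ \sup_{u\in\cU,\ \text{noise}}\ \frac{\E(\Reg)}{NT},
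\]
where the inner supremum is over markets of the given size. We call $\cU$ \emph{efficiently learnable} if $\bar r_T(\cU)\to0$ as $T\to\infty$. In words, a bounded number of interactions per agent suffices for any given accuracy, however large the market is.

\begin{theorem}\label{thm:char}
A preference class $\cU$ is efficiently learnable if and only if $\hid_{\cU}(\gamma)<\infty$ for every $\gamma>0$. If $\hid_{\cU}(\gamma)=\infty$, then $\bar r_T(\cU)\ge\gamma/4$ for every $T$.
\end{theorem}

Necessity holds because each agent's feedback carries $O(T)$ bits, while naming its special partner takes about $\log k$ bits. For sufficiency, the platform measures a sparse random set of pairs and plays an equilibrium of the sampled market. Few pairs can block the resulting prices. If many disjoint pairs blocked them by a margin, Tur\'an's theorem would extract a large hidden matching. The full proof is in Appendix~\ref{app:char}.

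The condition involves only the surplus, and it is weaker than bounded eluder dimension. For example, the matrices $S_{ij}=\mathbf 1[i\ge j]$ have no hidden matching of size two, but their eluder dimension is unbounded.

\section{Regret Bounds}\label{sec:regret}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ such that the following holds for all integers $D,T\ge2$. On every market of eluder dimension at most $D$ with $N\ge\exp(c_0D^2\log^3T)$ agents, the algorithm {\normalfont\textsc{SplitUCB}} satisfies
\[
\E(\Reg)\le c_0(D\log T)^{c_0}\,N\sqrt T.
\]
\end{theorem}

The empty matching has regret at most $NT$. We may therefore assume that $T\ge10^7$ and $D\le\sqrt T$, and play the empty matching otherwise. For the same reason, the size requirement can be traded for an additive term $\exp(O(D^2\log^3T))$ that does not depend on $N$.

\subsection{Algorithm}

\paragraph{Parameters.}
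The finest accuracy is $\eps=2^{-\ell^*}$, where $\ell^*=\lceil\frac12\log_2T\rceil$. We also set
\begin{gather*}
\zeta=T^{-2},\qquad M=(2T^3)^{2D},\qquad g=4\ell^*D,\qquad h=2g\lceil\log_2T\rceil,\\
L=2(TM)^{h+1},\qquad\Lambda=100\ln L,\qquad n_0=N/L^3.
\end{gather*}
Here $M$ will bound the number of agent types, and $L$ the number of classes. Since $\ln L=O(D^2\log^3T)$, the hypothesis of the theorem gives $N\ge L^{12}$. Put $w_\ell=2^{-\ell}$. At \emph{level} $\ell\in\{1,\dots,\ell^*\}$ we use
\[
\alpha=\frac{w_\ell}{200D^2},\quad
\beta=\frac{\eps}{32Dw_\ell},\quad
r=\Bigl\lceil\frac{\Lambda}{\alpha^2}\Bigr\rceil,\quad
s=\Bigl\lceil\frac{\Lambda}{\beta}\Bigr\rceil,\quad
m=\Bigl\lceil\frac{128D^3\Lambda}{\beta}\Bigr\rceil.
\]
To \emph{measure} the entry $(i,j)$ of $A\in\{A^1,A^2\}$, the platform matches $i$ with $j$ for $r$ rounds, averages the relevant feedback, and clips the average to $[-1,1]$. The result $Y_{ij}$ is \emph{accurate} if $|Y_{ij}-A_{ij}|\le\alpha$.

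\paragraph{Classes.}
A \emph{class} is a set of agents on one side, fixed when it is created and given a uniformly random order. The initial classes are $\cI$ and $\cJ$, at depth zero. Later classes are subsets of earlier ones, called their \emph{children}. An agent is a \emph{current member} of the newest class containing it. Agents will leave a class in order, so its current members always form a suffix. The notation $|K|$ refers to the size of class $K$ at its creation.

\paragraph{Testing a pair of classes.}
$\textsc{Test}(R,C,A,\ell)$ draws $s$ rows from the class $R$ and $s$ columns from the class $C$, independently and uniformly. The agents drawn need not be current members. It measures all $s^2$ entries, which takes $sr$ rounds.

Say that \emph{the rows agree} if one can delete at most $\beta s$ rows and $\beta s$ columns of the measured table so that each remaining column has range at most $8D\alpha$. Define \emph{the columns agree} symmetrically. The verdict is \emph{rows differ} if the rows do not agree, and otherwise \emph{columns differ} if the columns do not agree. If both agree, the verdict is \emph{flat}. In that case, performing both deletions leaves a table of range at most $16D\alpha$, and the test returns one of its entries as a \emph{center}.

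\paragraph{Splitting a set of rows.}
$\textsc{Split}(P,Q,A,\ell)$ takes a set $P$ of $n$ rows and a set $Q$ of $n$ columns. It samples each pair in $P\times Q$ independently with probability $m/n$. It measures those sampled pairs whose endpoints both have degree at most $2m$ in the sample. By K\H{o}nig's edge coloring theorem, these pairs are covered by $2m$ perfect matchings between $P$ and $Q$, so this takes $2mr$ rounds.

It then fits a \emph{block model}: labels $\sigma\colon P\cup Q\to[M]$ and an $M\times M$ table with entries in $\zeta\mathbb Z\cap[-1,1]$. Write $F_{ij}$ for the table entry at $(\sigma(i),\sigma(j))$. The fit minimizes the number of measured pairs with $|Y_{ij}-F_{ij}|>2\alpha$. The output is the partition of $P$ by label.

\paragraph{Optimistic utilities.}
The \emph{level} $\ell(R,C,A)$ is the least $\ell$ for which $\textsc{Test}(R,C,A,\ell)$ has not been run or was not flat. It is $\ell^*+1$ if there is no such $\ell$. When the level is at most $\ell^*$, the \emph{status} of the triple is accordingly \emph{untested}, \emph{rows differ}, or \emph{columns differ}.

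Let $z_0=0$. For $1\le k<\ell=\ell(R,C,A)$, let $z_k$ be the projection of the level-$k$ center onto $[z_{k-1}-w_{k-1},\,z_{k-1}+w_{k-1}]$. For current members $i$ of $R$ and $j$ of $C$, the optimistic estimate of $A_{ij}$ is $z_{\ell-1}+w_{\ell-1}$. This defines matrices $U^1,U^2$ with entries in $[-1,2]$.

\paragraph{The main loop.}
\textsc{SplitUCB} repeats the following \emph{epoch} until time runs out.
\begin{enumerate}
\item Compute a maximum weight matching $X$ and prices $p$ for $U^1,U^2$. The \emph{block} $(R,C)$ is the set of pairs of $X$ that join current members of $R$ and $C$. Let $n_{RC}$ be its size.

\item A \emph{task} is a triple $(R,C,A)$ such that $n_{RC}\ge n_0$, both classes have depth less than $h$, and $\ell(R,C,A)\le\ell^*$. If there are no tasks, play $X$ at prices $p$ until the end. Otherwise, group the tasks by matrix $A$, level $\ell$, and status. The \emph{size} of a group is the sum of its numbers $n_{RC}$. Select a group maximizing $w_\ell$ times its size.

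\item If its status is \emph{untested}, run $\textsc{Test}(R,C,A,\ell)$ in parallel for \emph{all} pairs of classes with $|R|,|C|\ge n_0$ on which this test has not been run. The agents drawn leave their partners in $X$, and both they and those partners receive zero transfers. The rest of $X$ is played at prices $p$. If some agent is drawn twice, play the empty matching until the end.

\item If its status is \emph{rows differ}, first rearrange $X$ by permuting current members within classes, so that two conditions hold. For each row class $R$, the set $P_R$ of its members in the group's blocks is a prefix of its current members. For each block $(R,C)$, its columns are consecutive in the order of $C$.

Let $Q_R$ be the set of partners of $P_R$. Run $\textsc{Split}(P_R,Q_R,A,\ell)$ in parallel for all nonempty $P_R$, keeping the rest of $X$ and playing at prices $p$. The parts of $P_R$ become children of $R$. The status \emph{columns differ} is handled symmetrically.
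\end{enumerate}

Every matching played in step 4 arises from $X$ by permuting current members within classes. It is therefore a maximum weight matching for $U^1+U^2$ with the same block sizes. There are at most $T$ epochs, so each class has at most $TM$ children and there are at most $L$ classes. In the analysis we let the final epoch run to completion.

\subsection{Main lemmas}

Two lemmas drive the analysis. Both hold on an event $\mathcal E$ of probability $1-O(1/T)$, defined in Appendix~\ref{app:event}. The first bounds the total amount of splitting.

\begin{lemma}\label{lem:progress}
On $\mathcal E$, the proper descendants of each class $K$ have total size at most $g|K|$.
\end{lemma}

The second shows that optimism controls instability, even though some entries of $U^1$ and $U^2$ are not upper bounds.

\begin{lemma}\label{lem:optimism}
On $\mathcal E$, the outcome played in each round satisfies
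\[
\Inst\le4\sum_{R,C,A}n_{RC}\,w_{\ell(R,C,A)}+O(g\ell^*\eps N).
\]
\end{lemma}

We prove these in Appendices~\ref{app:progress} and~\ref{app:optimism}, and deduce the theorem here.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Prices and transfers are bounded by absolute constants, so every round costs $O(N)$. The complement of $\mathcal E$ thus contributes $O(N)$ in expectation. Assume $\mathcal E$.

\paragraph{Step 1: Triples that are not tasks.}
The total size of a generation of descendants of $K$ does not increase with depth. By Lemma~\ref{lem:progress}, the descendants $2g$ generations below $K$ therefore have total size at most $|K|/2$. Iterating, the classes of depth $h$ have total size at most $N/T$. Blocks smaller than $n_0$ contain at most $L^2n_0\le N/T$ pairs in total. Triples of level $\ell^*+1$ have $w_\ell\le\eps$. So triples that are not tasks contribute $O(\eps N)$ to the sum in Lemma~\ref{lem:optimism}.

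\paragraph{Step 2: The cost of one epoch.}
Suppose the selected group has level $\ell$ and size $x$. There are at most $6\ell^*$ groups, so each round costs
\[
O(\ell^*w_\ell x)+O(g\ell^*\eps N).
\]
The epoch lasts at most $2mr\le\Pi/(\eps w_\ell)$ rounds, where $\Pi=(D\log T)^{O(1)}$. Over the epoch, the first term sums to $O(\ell^*\Pi x/\eps)$.

\paragraph{Step 3: The total size of the selected groups.}
In a splitting epoch, $x$ is the total size of the classes created. By Lemma~\ref{lem:progress}, these values sum to at most $gN$.

Now consider a testing epoch for $(A,\ell)$. Each task in its group involves a class created since the previous testing epoch for $(A,\ell)$, since otherwise it would have been tested then. (At the first such epoch, all classes count as new.) Hence $x$ is at most the total size of the new classes. All classes together have size at most $(g+1)N$. Summing over the $2\ell^*$ choices of $(A,\ell)$, the values of $x$ in testing epochs total at most $2\ell^*(g+1)N$.

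\medskip
Together, these steps give $\Reg\le(D\log T)^{O(1)}N(1/\eps+\eps T)$. Since $\eps=\Theta(T^{-1/2})$, the theorem follows.
\end{proof}

\subsection{Instantiations}

The following variant of the bounds of Russo and Van Roy \cite{RV13} is proved in Appendix~\ref{app:eluder}.

\begin{lemma}\label{lem:eluder}
For $d,\varrho\ge1$ and $T\ge2$ there is an integer $D_0=O(d\varrho^4\log(d\varrho T))$ with the following property. Let $B$ have rank at most $d$ and entries in $[-2,2]$, and let $0\le\xi\le T^{-3}/(2D_0)$. If
\[
\varrho^{-1}|B_{ij}-B_{i'j}|-\xi\ \le\ |A_{ij}-A_{i'j}|\ \le\ \varrho\,|B_{ij}-B_{i'j}|+\xi
\]
for all $i,i',j$, then $A$ has eluder dimension at most $D_0$.
\end{lemma}

\begin{corollary}\label{cor}
Theorem~\ref{thm:main} applies in each of the following cases.
\begin{enumerate}
\item $A^1$ and $A^2$ have rank at most $d$. Here $D=O(d\log(dT))$.
\item Each of $A^1,A^2$ is obtained by applying an unknown function with slopes in $[1/\varrho,\varrho]$ to the entries of a rank-$d$ matrix with entries in $[-1,1]$. Here $D=O(d\varrho^4\log(d\varrho T))$.
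\item $u_i(j)=f_1(x_i,y_j)$ and $u_j(i)=f_2(x_i,y_j)$ for hidden $x_i,y_j\in[0,1]^d$ and unknown functions $f_1,f_2$ that are analytic near $[0,1]^{2d}$. Here $D=O(\log^dT\cdot\log T)$ for large $T$, with constants depending on $d,f_1,f_2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:eluder} to both matrices and their transposes. The first two cases have $\xi=0$. In the third, polynomial approximations to an analytic function on a cube converge geometrically in the degree \cite{Tre17}. Degree $O(\log T)$ thus gives uniform error $T^{-4}/2$ and a matrix $B$ of rank $O(\log^dT)$. Take $\varrho=1$ and $\xi=T^{-4}$.
\end{proof}

The first case includes the typed and separable linear preferences of \cite{JWWJS21} with all contexts hidden. The algorithm is the same in all three cases.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
The following hold for every algorithm, with standard Gaussian noise.
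\begin{enumerate}
\item[(a)] If $4\le k\le T$ and $N$ is a multiple of $2k$, then $\E(\Reg)=\Omega(N\sqrt{kT})$ on some market with $N$ agents whose ranks and eluder dimension are at most $k$.
\item[(b)] If $d\ge1$ and $T\ge2^{14}d^2$, then $\E(\Reg)=\Omega(NT^{2/3}/d^{1/3})$ on some market with $N\ge2^d$ agents and eluder dimension $O(d\log T)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By part (a), Theorem~\ref{thm:main} is optimal up to its factor $\poly(D,\log T)$. By part (b), when $T$ exceeds a suitable polynomial in $D$, a bound of that form can hold only above a size threshold of $\exp(\Omega(D/\log T))$. In particular, no threshold polynomial in $D$ and $T$ suffices, as one sees by taking $d=\lceil\log^2T\rceil$.

\section{How large must a market be?}

We have seen that size can substitute for side information: a large market learns the model on a negligible fraction of its agents. The examples showing that size is necessary are not exactly low rank. We do not know whether exact rank $d$ allows regret $\poly(d,\log(NT))\,N\sqrt T$ for every $N$. It is also open whether the block-model fit can be replaced by a polynomial-time procedure with the same guarantee. Finally, our algorithm relies on matching the same pair repeatedly. It would be interesting to determine the optimal rate when agents attend so rarely that most pairs meet at most once.

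\appendix

\section{Proofs for Section~\ref{sec:char}}\label{app:char}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
We prove necessity and then sufficiency.

\paragraph{Necessity.}
Suppose $\hid_{\cU}(\gamma)=\infty$, and fix $T$. Take a $\gamma$-hidden matching of size $k$ with $\ln k\ge4(T+1)/\gamma$. Delete all other agents and rename the providers by a uniformly random permutation $\pi$. Use standard Gaussian noise.

Each round yields at most $2k$ observations with means in $[-1,1]$. Given $\pi$, the law of the history therefore has relative entropy at most $kT$ with respect to its law when all utilities are zero. So the mutual information between $\pi$ and $X^t$ is at most $kT$.

Let $x$ be the number of pairs of the hidden matching in $X^t$. If $X^t$ were independent of $\pi$, we would have $\E\binom xb\le1/b!$ for each $b$, and hence $\E k^x\le e^{k-1}$. The Donsker--Varadhan inequality then gives, for the true joint law,
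\[
(\ln k)\,\E x\le kT+k.
\]
Thus $\E x\le\gamma k/4$. The optimal welfare is at least $k(c+\gamma)$, while $X^t$ has welfare at most $2x+ck$ because $c\ge0$. Each round therefore has expected instability at least $\gamma k/2=\gamma N/4$.

\paragraph{Sufficiency: the algorithm.}
Fix $\gamma\in(0,1]$ with $1/\gamma$ an integer. Put $k=\hid_{\cU}(\gamma)+1$ and $\rho=\gamma^6/(1250k)$. Choose integers $m$ and then $r$, independently of $N$, such that
\[
m\ge\rho^{-1}\ln(5/\gamma^2)\qquad\text{and}\qquad e^{-m/3}+8me^{-r\gamma^2/2}\le\gamma.
\]
(These letters are local to this proof.) Sample each pair independently with probability $\min(1,m/N)$. Each sampled pair whose endpoints have degree at most $2m$ is matched for $r$ rounds, with zero transfers. This takes $2mr$ rounds in all. Estimate both utilities of each such pair by clipped averages. Compute a maximum weight matching $X$ and prices $p\in[0,2]^{\cA}$ for the estimated market in which only these pairs are allowed. Play $X$ at prices $p$ thereafter.

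Call an agent \emph{spoiled} if its degree exceeds $2m$ or an estimate on one of its pairs is off by more than $\gamma$. Each agent is spoiled with probability at most $\gamma$. Unspoiled agents have $|\nu_a-p_a|\le\gamma$, and all agents have $\nu_a\ge-2$.

\paragraph{Sufficiency: few pairs block.}
For unspoiled $a$, let $q_a$ be $p_a+\gamma$ rounded up to a multiple of $\gamma$. For spoiled $a$, let $q_a=2$. Then no sampled pair lies in
\[
V(q)=\{(i,j):S_{ij}>q_i+q_j\}.
\]
There are at most $(5/\gamma)^N$ possible vectors $q$. For a fixed vector with $|V(q)|>\rho N^2$, the sample misses $V(q)$ with probability at most $e^{-\rho mN}$. So $|V(q)|\le\rho N^2$ except with probability $\gamma$. Assume this bound.

\paragraph{Sufficiency: building a cover.}
Let $Z$ be a maximal matching among the pairs with $S_{ij}>q_i+q_j+\gamma$. Suppose $|Z|\ge\gamma N$. Then some $n\ge\gamma^3N/25$ of its pairs share the same values $(q_i,q_j)$. Join two of these pairs, $(i,j)$ and $(i',j')$, if $(i,j')$ or $(i',j)$ lies in $V(q)$. If the resulting graph has $f$ edges, then $n+f\le|V(q)|$. By Tur\'an's theorem, it has an independent set of size at least
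\[
\frac{n^2}{n+2f}\ge\frac{\gamma^6N^2/625}{2\rho N^2}=k.
\]
This set is a $\gamma$-hidden matching with $c=q_i+q_j\ge0$, a contradiction. Hence $|Z|<\gamma N$.

Set $q'_a=2$ on the endpoints of $Z$ and $q'_a=q_a+\gamma$ elsewhere. By maximality of $Z$, this is a cover. Unspoiled agents outside $Z$ have $q'_a-\nu_a\le4\gamma$, and all other agents have $q'_a-\nu_a=O(1)$. By \eqref{eq:cover}, the expected instability after exploration is $O(\gamma N)$. Therefore $\bar r_T(\cU)=O(\gamma+mr/T)$. Letting $T\to\infty$ and then $\gamma\to0$ finishes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:regret}}

In Appendices~\ref{app:ladder}--\ref{app:optimism}, $A$ is either utility matrix and $\kappa=\sqrt D$. Statements about rows also hold for columns. The assumptions $T\ge10^7$ and $2\le D\le\sqrt T$ give, at every level,
\begin{equation}\label{eq:params}
6\zeta\le\alpha,\qquad 8\zeta\le\beta\le\frac1{32D},\qquad
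\max\Bigl\{s,\ m,\ \frac{30D}{\beta},\ M^2T^4\Bigr\}\le L,\qquad n_0\ge L^9.
\end{equation}

\subsection{Consequences of bounded eluder dimension}\label{app:ladder}

For a set $R$ of rows, let $\osc_j(R)=\max_{i,i'\in R}|A_{ij}-A_{i'j}|$, with $\osc_j(\emptyset)=0$. A \emph{$\theta$-ladder} is a sequence of triples $(i_t,i'_t,j_t)$ such that
\[
|A_{i_tj_t}-A_{i'_tj_t}|>\kappa\theta,\qquad |A_{i_tj_b}-A_{i'_tj_b}|\le\theta\quad\text{for all }b<t.
\]
Let $v_\theta(R)$ be the greatest length of a $\theta$-ladder whose rows lie in $R$. This is monotone in $R$.

\begin{lemma}\label{lem:ladder}
Let $\theta\ge T^{-3}$. Then $v_\theta(R)\le D$. If $R'\subseteq R$ and some column $j$ has $\osc_j(R')\le\theta$ and $\osc_j(R)>\kappa\theta$, then $v_\theta(R')\le v_\theta(R)-1$.
\end{lemma}

\begin{proof}
In a ladder of length $D+1$, each column would be $\kappa\theta$-independent of its predecessors, because $D\theta^2=(\kappa\theta)^2$. This proves the first claim. For the second, choose $i,i'\in R$ attaining $\osc_j(R)$, and put $(i,i',j)$ in front of a longest ladder in $R'$.
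\end{proof}

\begin{lemma}\label{lem:types}
Each side can be partitioned into at most $M$ \emph{types} such that replacing an agent by another of its type changes each entry of $A^1$ and $A^2$ by at most $\zeta$.
\end{lemma}

\begin{proof}
Fix $A$ and let $\theta=T^{-3}$. Start from the set of all rows. Whenever a part $R$ has $\osc_j(R)>\kappa\theta$ for some $j$, split it according to which of $2T^3$ intervals of length $\theta$ contains $A_{ij}$. By Lemma~\ref{lem:ladder}, the recursion has depth at most $D$. It ends with at most $(2T^3)^D$ parts, each of oscillation at most $\kappa\theta\le\zeta$ in every column. Take the common refinement for the two matrices.
\end{proof}

The types are used only in the analysis. The next lemma finds one small set of exceptional rows that serves for all columns at once.

\begin{lemma}\label{lem:core}
Let $R\ne\emptyset$, $\theta\ge T^{-3}$, and $0\le\eta<1/(D+1)$. Call $(j,c)$ \emph{typical} if at most $\eta|R|$ rows $i\in R$ have $|A_{ij}-c|>\theta$. There is $R^\circ\subseteq R$ with $|R\setminus R^\circ|\le D\eta|R|$ such that $|A_{ij}-c|\le3\kappa\theta$ for all $i\in R^\circ$ and all typical $(j,c)$.
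\end{lemma}

\begin{proof}
Start from $R^\circ=R$. If a typical $(j,c)$ violates the conclusion, keep only the rows with $|A_{ij}-c|\le\theta$, and repeat. Each step removes at most $\eta|R|$ rows, so the set stays nonempty through $D+1$ steps. Before such a step, the oscillation in column $j$ exceeds $3\kappa\theta-\theta\ge2\kappa\theta$. Afterwards it is at most $2\theta$. Hence $v_{2\theta}$ decreases at each step, and there are at most $D$ steps.
\end{proof}

For each class $K$, matrix $A$, and level $\ell$, we now fix two subsets of $K$. They depend only on these data and the true utilities.

\paragraph{The core.}
Let $K^\circ$ be given by Lemma~\ref{lem:core} with $\eta=8\beta$. We use $\theta=18D\alpha$ for row classes and $\theta=55\kappa D\alpha$ for column classes. Then
\begin{equation}\label{eq:core}
|K\setminus K^\circ|\le8D\beta|K|=\frac{\eps}{4w_\ell}|K|.
\end{equation}

\paragraph{The potential.}
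With $\lambda=4D/\beta$ and $v=v_{6\kappa\alpha}$, define
\[
\Phi_{A,\ell}(K)=\min_{K'\subseteq K}\bigl(|K|\,v(K')+\lambda|K\setminus K'|\bigr),
\]
and let $K^*$ be a minimizer. Taking $K'=K$ shows that
\begin{equation}\label{eq:pot}
\Phi_{A,\ell}(K)\le D|K|\qquad\text{and}\qquad|K\setminus K^*|\le\beta|K|/4.
\end{equation}

\subsection{The high-probability event}\label{app:event}

The event $\mathcal E$ is the intersection of (E1)--(E5) below. Each probability bound holds conditionally on the past. There are at most $L$ classes, at most $L^3$ calls to \textsc{Test}, and at most $L^2$ calls to \textsc{Split}. Union bounds therefore give $\Pr(\mathcal E)\ge1-O(1/L)\ge1-O(1/T)$.

\paragraph{(E1) Intervals are representative.}
\emph{In each class, every interval of at least $n_0$ consecutive members contains each union of types in the same proportion as the class does, up to $\zeta$.}

By Hoeffding's inequality for sampling without replacement, the proportion of a given type in a given interval is off by more than $\zeta/M$ with probability at most
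$2\exp(-2n_0\zeta^2/M^2)\le2\exp(-2N^{2/3})$.
There are at most $LN^2M\le N^3$ choices of class, interval, and type.

\paragraph{(E2) Tests are executed correctly.}
\emph{No agent is drawn twice in an epoch, and all measurements made by \textsc{Test} are accurate.}

An epoch makes at most $2L^3$ draws, each from a set of size at least $L^9$. It has a collision with probability at most $2L^{-3}$. Each call makes at most $L^2$ measurements, each inaccurate with probability at most $2e^{-\Lambda/2}=2L^{-50}$.

\paragraph{(E3) Tests see common deviations.}
\emph{In each call $\textsc{Test}(R,C,A,\ell)$, the following holds for every column $j$, every $c\in[-1,1]$, and every $y\in[0,2]$. If at most $2\beta s$ sampled rows have $|A_{ij}-c|>y$, then at most $8\beta|R|$ rows of $R$ have $|A_{ij}-c|>y+\alpha$. The same holds with the sides exchanged.}

Replace $j$ by a fixed representative $j'$ of its type, and round $c,y$ to multiples $c',y'$ of $\zeta$. Since $3\zeta\le\alpha/2$, the set
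\[
\{i\in R:|A_{ij'}-c'|>y'+\alpha/2\}
\]
contains all rows with $|A_{ij}-c|>y+\alpha$, and contains only rows with $|A_{ij}-c|>y$. There are at most $9MT^4\le9L$ such sets. One of density above $8\beta$ receives at most $2\beta s$ draws with probability at most $e^{-\beta s}\le L^{-100}$.

\paragraph{(E4) Failed tests have many witnesses.}
\emph{If $\textsc{Test}(R,C,A,\ell)$ returns ``rows differ,'' then
\[
C^+=\{j\in C:\osc_j(R^*)>7D\alpha\}
\]
has more than $\beta|C|/4$ elements. The symmetric statement holds for ``columns differ.''}

The sets $R^*$ and $C^+$ are determined before the draws. Suppose $|C^+|\le\beta|C|/4$. By \eqref{eq:pot} and a Chernoff bound, each of $R\setminus R^*$ and $C^+$ receives at most $\beta s$ draws, except with probability $2e^{-\beta s/3}\le2L^{-33}$. Delete these draws. Under (E2), each remaining column has measured range at most $7D\alpha+2\alpha\le8D\alpha$. So the rows agree.

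\paragraph{(E5) Splits are informative.}
Consider a call $\textsc{Split}(P,Q,A,\ell)$ with $P$ in the row class $R$, and let $n=|P|\ge n_0$. The set $Q$ is a union of intervals of length at least $n_0$. Each comes from a class $C$ for which $\textsc{Test}(R,C,A,\ell)$ returned ``rows differ.'' A column with the same type as a member of $C^+$ has $\osc_j(R^*)>7D\alpha-2\zeta>6D\alpha$. If (E1) and (E4) have held so far, such columns make up at least a $\beta/4-\zeta\ge\beta/8$ fraction of each interval. Before the call, we can therefore fix $G\subseteq Q$ with
\begin{equation}\label{eq:G}
|G|=\lceil\beta n/8\rceil\qquad\text{and}\qquad\osc_j(R^*)>6D\alpha\quad\text{for all }j\in G.
\end{equation}
Given a block model $F$, call $(i,j)$ an \emph{error} if $|A_{ij}-F_{ij}|>3\alpha$. Call a row \emph{heavy} if it has more than $|G|/(2D^2)$ errors in the columns $G$, and \emph{light} otherwise. The event is: \emph{in every call, the fitted model has at most $n/(2\lambda)$ heavy rows.} Calls that split columns are treated symmetrically.

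We first show that the fitted model has few sampled errors. Call a sampled pair \emph{faulty} if it is unmeasured or measured inaccurately. Given that a pair is sampled, it is faulty with probability at most $2e^{-m/3}+2L^{-50}\le4L^{-33}$. By Markov's inequality and \eqref{eq:params}, at most $\beta n$ pairs are faulty, except with probability $4L^{-31}$.

The true types, with rounded representative entries, give a block model within $3\zeta\le\alpha$ of $A$. This model is within $2\alpha$ of every accurate measurement. The fitted model therefore differs by more than $2\alpha$ from at most $\beta n$ measurements. Each of its sampled errors is one of these or is faulty. So it has at most $2\beta n$ sampled errors.

We next show that every model with many heavy rows has more sampled errors than this. Let $t=\lceil n/(2\lambda)\rceil=\lceil\beta n/(8D)\rceil$. A \emph{configuration} consists of $t$ rows of $P$, labels for these rows and for $G$, and a table. Only the labels of these $O(\beta n)$ agents are counted, which is why $m$ can be linear in $1/\beta$. Since $t$, $|G|$, and $M^2$ are each at most $\beta n$, the number of configurations is at most
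\[
(en/t)^t\,M^{2\beta n}\,(3T^2)^{M^2}\le L^{4\beta n}.
\]
Fix a configuration whose $t$ rows are all heavy. It has at least $t|G|/(2D^2)\ge\beta^2n^2/(128D^3)$ errors. The number of these that are sampled is binomial with mean at least $\Lambda\beta n$. It is at most $2\beta n$ with probability at most $e^{-\Lambda\beta n/8}\le L^{-12\beta n}$. By a union bound, except with probability $L^{-8}$, every model with $t$ heavy rows has more than $2\beta n$ sampled errors. The fitted model then has at most $t-1\le n/(2\lambda)$ heavy rows.

\subsection{Proof of Lemma~\ref{lem:progress}}\label{app:progress}

\begin{proof}
Consider a call $\textsc{Split}(P,Q,A,\ell)$ with $P\subseteq R$, and use the notation of (E5). Let $K$ be one of the resulting children. Let $K'$ be the set of light rows in $K\cap R^*$.

\paragraph{Step 1: The ladder length drops.}
We claim that some $j\in G$ has $\osc_j(K')\le6\kappa\alpha$. Otherwise, for each $j\in G$, choose rows $i(j),i'(j)\in K'$ that differ by more than $6\kappa\alpha$ in column $j$. Draw $j_1,\dots,j_{D+1}$ independently and uniformly from $G$. For $b<t$, the column $j_b$ is an error for $i(j_t)$ or for $i'(j_t)$ with probability at most $1/D^2$, because both rows are light. Since $\binom{D+1}2<D^2$, some choice of the columns avoids all these events.

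Rows of $K$ have the same label. Two of them therefore differ by at most $6\alpha$ in any column that is an error for neither. We have found a $6\alpha$-ladder of length $D+1$, contradicting Lemma~\ref{lem:ladder}. This proves the claim.

By \eqref{eq:G}, the column in the claim has $\osc_j(R^*)>6D\alpha=\kappa\cdot6\kappa\alpha$. Lemma~\ref{lem:ladder} now gives $v(K')\le v(R^*)-1$.

\paragraph{Step 2: The potential drops.}
Use $K'$ in the definition of $\Phi_{A,\ell}(K)$ and sum over the parts of $P$. The heavy rows add at most $\lambda\cdot|P|/(2\lambda)$, so
\[
\sum_K\Phi_{A,\ell}(K)\le|P|\,v(R^*)+\lambda|P\setminus R^*|-\frac{|P|}2.
\]
For every other choice of matrix and level, the same inequality holds without the last term, with the corresponding $v$, $\lambda$, and $R^*$. To see this, use the subset $K\cap R^*$ and the monotonicity of $v$.

The sets $P$ split from $R$ in different epochs are disjoint. The quantities $|P|\,v(R^*)+\lambda|P\setminus R^*|$ therefore sum to at most $\Phi_{A,\ell}(R)$. Writing $\Psi=\sum_{A,\ell}\Phi_{A,\ell}$, we obtain
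\[
\sum_{K\text{ child of }R}\Bigl(\Psi(K)+\frac{|K|}2\Bigr)\le\Psi(R).
\]
By induction from the leaves, the proper descendants of $R$ have total size at most $2\Psi(R)$. By \eqref{eq:pot}, this is at most $4\ell^*D|R|=g|R|$. The argument for column classes is identical.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:optimism}}\label{app:optimism}

\begin{proof}
We first bound the errors on cores, then on all pairs, and finally construct a cover.

\paragraph{Step 1: Flat tests are correct on the cores.}
Suppose $\textsc{Test}(R,C,A,\ell)$ is flat with center $c$. By (E2), after deleting at most $2\beta s$ sampled rows and $2\beta s$ sampled columns, every remaining entry satisfies $|A_{ij}-c|\le17D\alpha$.

Let $j$ be a remaining column. By (E3), the pair $(j,c)$ is typical for $R$ with $\theta=18D\alpha$ and $\eta=8\beta$. Hence $|A_{ij}-c|\le54\kappa D\alpha$ for every $i\in R^\circ$. Now fix any $i\in R^\circ$. This last bound holds for all but $2\beta s$ sampled columns. By (E3) with the sides exchanged, $(i,c)$ is typical for $C$ with $\theta=55\kappa D\alpha$. Therefore
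\begin{equation}\label{eq:flat}
|A_{ij}-c|\le165D^2\alpha\le w_\ell\qquad\text{for all }i\in R^\circ,\ j\in C^\circ.
\end{equation}

\paragraph{Step 2: Errors outside the cores.}
For an agent $a$, let $e^A_a$ be the sum of $6w_k$ over the levels $k$ at which $a$ lies outside the core of its current class for the matrix $A$. Let $e_a=e^{A^1}_a+e^{A^2}_a$. All classes together have size at most $(g+1)N$ by Lemma~\ref{lem:progress}, so \eqref{eq:core} gives
\begin{equation}\label{eq:esum}
\sum_ae_a=O(g\ell^*\eps N).
\end{equation}
Let $i$ and $j$ be current members of $R$ and $C$, and let $\ell=\ell(R,C,A)$. We claim that
\begin{equation}\label{eq:entry}
|A_{ij}-z_{\ell-1}|\le w_{\ell-1}+e^A_i+e^A_j.
\end{equation}
Initially $|A_{ij}-z_0|\le w_0$. Suppose $|A_{ij}-z_{k-1}|\le w_{k-1}$, where $k<\ell$, and both agents lie in their level-$k$ cores. Projecting the center onto an interval that contains $A_{ij}$ does not increase its distance from $A_{ij}$. So \eqref{eq:flat} gives $|A_{ij}-z_k|\le w_k$. This proves \eqref{eq:entry} if both agents lie in their cores at all levels below $\ell$.

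Otherwise, let $k$ be the first level at which one of them does not. Then $|A_{ij}-z_{k-1}|\le w_{k-1}$. The projections also give
\[
|z_{\ell-1}-z_{k-1}|\le w_{k-1}+w_k+\cdots\le2w_{k-1}.
\]
The total error is at most $6w_k\le e^A_i+e^A_j$, and \eqref{eq:entry} holds again.

\paragraph{Step 3: The cover.}
Let $U$ be the optimistic estimate of $A$. By \eqref{eq:entry},
\[
-e^A_i-e^A_j\ \le\ U_{ij}-A_{ij}\ \le\ 4w_\ell+e^A_i+e^A_j.
\]
The left inequality, summed over both matrices, shows that $q=p+e$ is a cover. When a maximum weight matching is played at prices $p$, each of its pairs has
\[
p_i-\nu_i=U^1_{ij}-A^1_{ij},\qquad p_j-\nu_j=U^2_{ij}-A^2_{ij}.
\]
Unmatched agents have $p_a=\nu_a=0$. The right inequality and \eqref{eq:cover} now give
\[
\Inst\le4\sum_{R,C,A}n_{RC}\,w_{\ell(R,C,A)}+2\sum_ae_a.
\]
In a testing epoch, at most $4L^3\le\eps N$ agents have their net utility changed, each by $O(1)$. This adds $O(\eps N)$. The lemma follows from \eqref{eq:esum}.
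\end{proof}

\subsection{Proof of Lemma~\ref{lem:eluder}}\label{app:eluder}

\begin{proof}
We follow the determinant argument of \cite{RV13}. Choose columns of $B$ that form a basis of maximum volume for its column space. By Cramer's rule, $B_{ij}=\langle\phi_i,\psi_j\rangle$ with $\phi_i\in[-2,2]^d$ and $\psi_j\in[-1,1]^d$.

Suppose each of $k=D_0+1$ columns $j_1,\dots,j_k$ of $A$ is $y$-independent of its predecessors, where $y\ge T^{-3}$. Put
\[
H_t=\frac{y^2}{16d}I+\sum_{b<t}\psi_{j_b}\psi_{j_b}^\top.
\]
Let $i,i'$ witness the independence of $j_t$, and let $x=\phi_i-\phi_{i'}$. Then
\[
x^\top H_tx\le y^2+\varrho^2\bigl(y+\sqrt{D_0}\,\xi\bigr)^2\le5\varrho^2y^2,
\qquad|\langle x,\psi_{j_t}\rangle|\ge\frac y{2\varrho}.
\]
By Cauchy--Schwarz, $\psi_{j_t}^\top H_t^{-1}\psi_{j_t}\ge1/(20\varrho^4)$. The matrix determinant lemma and the inequality of arithmetic and geometric means give
\[
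\Bigl(1+\frac1{20\varrho^4}\Bigr)^k\le\frac{\det H_{k+1}}{\det H_1}\le(1+16dkT^6)^d.
\]
This fails when $D_0$ is a sufficiently large constant multiple of $d\varrho^4\log(d\varrho T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
In both constructions there are $n=N/2$ agents on each side and $A^2=0$. Each customer has $k\ge4$ disjoint sets of providers, called its \emph{options}. One option, chosen uniformly and independently, is its \emph{target}. The matrix $A^1$ is a fixed matrix $B$ plus a bonus $\Delta=\frac12\sqrt{k/T}$ on target pairs.

\paragraph{Step 1: Targets are rarely found.}
We use the standard argument of \cite{ACFS02}. Fix a customer and the targets of all the others. Let $T_o$ count the rounds in which the customer is matched within option $o$. Write $\E_o$ for expectation when $o$ is its target, and $\E_0$ when it has no bonus. By Pinsker's inequality,
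\[
\E_oT_o\le\E_0T_o+\tfrac12T\Delta\sqrt{\E_0T_o}.
\]
Average over $o$ and use $\sum_oT_o\le T$. The customer receives its bonus in at most $T/k+T/4\le T/2$ rounds in expectation.

In each construction, some maximum weight matching for $B$ will collect at least $(1-1/e)n$ bonuses in expectation. Instability is at least the welfare loss, so
\begin{equation}\label{eq:lb}
\E(\Reg)\ge\bigl(1-\tfrac1e-\tfrac12\bigr)\Delta nT=\Omega(N\sqrt{kT})
\end{equation}
on average over the targets, and hence for some choice of them.

\paragraph{Step 2: Part (a).}
Let $B=0$, and divide the providers into $k$ equal sets, which are the options of every customer. Generate each target by picking a uniformly random provider and taking its set. The expected number of distinct providers picked is at least $(1-1/e)n$. Each can be matched with a customer who picked it, so \eqref{eq:lb} applies.

The matrix $A^1$ has at most $k$ distinct rows and $k$ distinct columns. A column is never independent of a sequence containing an identical column. So the rank and the eluder dimension are at most $k$.

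\paragraph{Step 3: Part (b).}
Let $k=\lfloor(T/(256d^2))^{1/3}\rfloor\ge4$ and $\delta=1/(16dk)$, so that $\Delta\le\delta/2$. Index each side by $\{0,1\}^d\times[k]$, and call the first coordinate an agent's \emph{location}. Define
\[
B_{(x,a),(y,b)}=\frac14-\frac{\|x-y\|_2^2}{4d}+(a+b)\delta.
\]
This matrix has entries in $[0,1/2]$ and rank at most $d+2$. A customer's options are the $k$ individual providers at its location. Every perfect matching within locations maximizes $B$. One of them collects a bonus for each distinct target. So \eqref{eq:lb} applies and gives regret $\Omega(NT^{2/3}/d^{1/3})$.

It remains to bound the eluder dimension. Suppose two rows have different bonuses in column $j$. Then at least one of them is at the location of $j$. If both are, their entries of $B$ differ by at least $\delta$. If only one is, the entries differ by at least $1/(4d)-k\delta\ge\delta$. Since $\Delta\le\delta/2$, we get
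\[
\tfrac12|B_{ij}-B_{i'j}|\le|A^1_{ij}-A^1_{i'j}|\le2|B_{ij}-B_{i'j}|.
\]
These inequalities are immediate when the bonuses are equal, and the same reasoning applies to the transpose. Lemma~\ref{lem:eluder}, with $\varrho=2$ and $\xi=0$, bounds the eluder dimension by $O(d\log T)$.
\end{proof}

\end{document}
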